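\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\G}{\mathcal G}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\title{\bf Extremes of the number of blocks in\\ critical birth-and-death P\'olya urns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long a birth-and-death P\'olya urn, started empty and run at its critical point $\beta=1/2$, takes to hold $k$ blocks at once. For every innovation parameter $\lambda>0$, this time divided by $k^{3/\gamma}\ee^{2k/a}$ converges in distribution, where $a>\lambda$ solves $a\log(a/\lambda)-a+\lambda=1$ and $\gamma=1+a-\lambda$. The limit is identified, up to a constant factor, through a derivative martingale and a squared Bessel process. In particular, for $\lambda<1/(2\log2-1)$ the critical urn reaches $k$ blocks exponentially sooner than the urn without removals. The largest number of blocks seen in $h$ steps is asymptotically a randomly shifted discrete Gumbel variable, also when $(2\beta-1)\sqrt h$ has a finite limit. For $\beta=1/2$ and $\lambda>1$ we prove the corresponding limit theorem for the last time the urn has fewer than $k$ blocks.
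\end{abstract}

\section{Introduction and outline of the results}

The urn of Blackwell and MacQueen (1973) is the basic sequential model for sampling species. When it holds $N$ items, the next item founds a new block with probability $\lambda/(\lambda+N)$, and otherwise joins the block of a uniformly chosen item. After $h$ steps the number of blocks is almost surely asymptotic to $\lambda\log h$ (Korwar and Hollander, 1973). Collecting $k$ blocks therefore takes $\ee^{k/\lambda+o(k)}$ steps.

De Blasi, Ruggiero and Walker (2015) allowed items to leave as well. Write $m_i$ for the number of blocks of size $i$, let $e_i$ be the $i$th unit vector, and put $e_0=0$. Their birth-and-death P\'olya urn (B\&D-PU), with parameters $\lambda>0$ and $\beta\in(0,1]$, is the Markov chain with transition probabilities
\begin{equation}\label{urn}
p(m'|m)\propto
\begin{cases}
\beta\lambda,& m'=m+e_1,\\
\beta\, im_i,& m'=m-e_i+e_{i+1},\quad i\ge1,\\
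(1-\beta)\,im_i,& m'=m-e_i+e_{i-1},\quad i\ge1.
\end{cases}
\end{equation}
We always start it empty, and write $K(h)$ and $N(h)$ for the numbers of blocks and items after $h$ steps. Those authors found a phase transition at $\beta=1/2$. Below it the chain has a reversible stationary law. From $1/2$ upwards, the counts $m_i$ have the same limit in distribution as in the ordinary urn.

These limits do not distinguish the critical urn from the ordinary one. We ask a question about the whole trajectory: how long must one wait until the critical urn holds $k$ blocks at once, and how long until it holds at least $k$ blocks for good? The two times are
\[
\tau_k^+=\min\{h:K(h)\ge k\},\qquad
\tau_k^-=\min\{h:K(j)\ge k\text{ for all }j\ge h\}.
\]
The answer involves the equation
\begin{equation}\label{root}
a\log(a/\lambda)-a+\lambda=1.
\end{equation}
It always has one root $a_+>\lambda$, and it has a second root $a_-\in(0,\lambda)$ exactly when $\lambda>1$. Throughout, $\sigma$ is a sign, identified with $\pm1$, and \emph{$\sigma=-$ is considered only when $\lambda>1$}. We put
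\[
a=a_\sigma,\qquad q=a/\lambda,\qquad \gamma=a\log q=1+a-\lambda,\qquad b=\ee^{1/a},\qquad \rho=q^\sigma>1.
\]

Our main result, Theorem \ref{main}, states that for $\beta=1/2$
\begin{equation}\label{limit}
\frac{\tau^\sigma_k}{k^{3/\gamma}\,\ee^{2k/a}}\ \stackrel{d}{\longrightarrow}\ \Big(\frac{\mathcal E}{CZ_*}\Big)^{2/\gamma},\qquad k\to\infty.
\end{equation}
Here $Z_*$ is an explicitly constructed random variable in $(0,\infty)$, $\mathcal E$ is an independent standard exponential variable, and $C\in(0,\infty)$ is a constant which we do not evaluate.

For example, when $\lambda=1$ the critical urn first has $k$ blocks after a time of order $k^{3/\ee}\ee^{2k/\ee}$, where $2/\ee\approx0.736$. The ordinary urn needs $\ee^{k+o(k)}$ steps. In general, evaluating the left side of \eqref{root} at $2\lambda$ shows that $2/a_+<1/\lambda$ exactly when $\lambda<1/(2\log2-1)\approx2.589$. In this range, spending about half of the steps on removals produces $k$ coexisting species exponentially sooner.

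It follows from \eqref{limit} that $\max_{j\le h}K(j)$, for $\sigma=+$, and $\min_{j\ge h}K(j)$, for $\sigma=-$, have tight fluctuations around
\begin{equation}\label{centre}
\mu_h=\frac a2\log h-\frac{3}{2\log q}\log\log h,
\end{equation}
with a randomly shifted discrete Gumbel law. For the maximum we extend this to the window where $(2\beta-1)\sqrt h$ has a finite limit. We also show that the Korwar--Hollander strong law fails at $\beta=1/2$: the limit points of $K(h)/\log h$ fill an interval.

In continuous time the blocks are the families of a birth, death and immigration process (see Tavar\'e, 1989), so their number is an $M/G/\infty$ queue. At criticality the service time has infinite mean. For such queues Popov (2024) classified the recurrent states and gave a lower bound on the growth. Our queue is also the multiplicity of a truncated version of the random covering of Mandelbrot (1972). For the closely related Dvoretzky covering, Fan (2002) and Barral and Fan (2005) studied covering numbers to first order, and $a_\pm$ are the zeros of their dimension spectrum. These are the closest earlier results we know, and the leading term of \eqref{centre} is the one they suggest. To our knowledge the second term and the limit laws are new, both for the urn and for the covering.

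The form of \eqref{centre} and of the limit goes back to Bramson (1978) and Lalley and Sellke (1987). Limit laws of this kind were proved for branching random walks by A\"id\'ekon (2013), for Gaussian fields by Ding, Roy and Zeitouni (2017), and for circular ensembles by Paquette and Zeitouni (2025). Those theorems do not cover our process, which is integer valued, Poissonian and not indexed by a tree. We borrow their strategy of barriers, truncated moments and conditional Poisson approximation. The martingales we use are critical versions of those of Barral and Mandelbrot (2002), and we truncate them as in Biggins and Kyprianou (2004) and Duplantier et al.\ (2014).

Section \ref{sec:cover} proves a limit theorem for an auxiliary covering. Section \ref{sec:urn} embeds the critical urn in that covering and derives \eqref{limit}. Section \ref{sec:window} treats the window around $\beta=1/2$. Random walk and barrier estimates, and the construction of the limiting measure, are in the Appendix.

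\section{Coverings by Poisson intervals}\label{sec:cover}

Let $\mathbf n$ be It\^o's measure of positive Brownian excursions, normalised so that the height $|f|$ satisfies $\mathbf n(|f|>y)=1/y$. Let $\Pi$ be a Poisson process of pairs $(u,f)$, $u>0$, with intensity $\lambda\,\dd u\,\mathbf n(\dd f)$. To each atom we attach the interval $[u,v)$, where $v=u+|f|$. The intervals have intensity $\lambda(v-u)^{-2}\dd u\,\dd v$; the excursions themselves are needed only from Section \ref{sec:urn} on. For $t>0$, the \emph{dilation} $(u,f)\mapsto(tu,tf(\cdot/t^2))$ preserves the law of $\Pi$. For $\eps>0$ define
\[
K^\eps(x)=\#\{[u,v):u\le x<v-\eps\},
\]
a Poisson variable with mean $\lambda\log(1+x/\eps)$.

We reveal the intervals in decreasing order of length, in groups chosen to produce an exact random walk. For $n\in\mathbb Z_+\cup\{\infty\}$ put $\eps_n=b^{-n}/\ee$. For $0\le j\le n$ let $y_j\ge\eps_n$ solve $y_j\exp(\eps_n/y_j)=b^{-j}$. Then $b^{-j}/\ee\le y_j\le b^{-j}$, and $y_j\to b^{-j}$ as $n\to\infty$. For finite $n$ we have $y_n=\eps_n$, and $y_{n-i}/\eps_n$ depends only on $i$. Set
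\begin{equation}\label{V}
V^n_j(x)=\sigma\big(j-\#\{[u,v):u\le x<v-\eps_n,\ v-u\ge y_j\}\big),
\end{equation}
and let $\G^n_j$ be generated by the atoms with $v-u\ge y_j$. Thus $V^n_n=\sigma(n-K^{\eps_n})$ and $\G_j^\infty\subset\G_j^n$. We omit $n$ and $x$ when they are clear.

Given a nondegenerate compact interval $I\subset(0,\infty)$, let $j_0\ge0$ be the least integer with $b^{-j_0}\le\min I$. The letter $c$ denotes finite constants which may depend on $\lambda$, $\sigma$ and $I$. For $x\in I$ and $j>j_0$, the number of intervals entering \eqref{V} at index $j$ is independent of $\G_{j-1}$, and is Poisson with mean
\[
\lambda\int_{y_j}^{y_{j-1}}\frac{y-\eps_n}{y^2}\,\dd y=\lambda\log b=\lambda/a.
\]
Under $\Q_z$, which also denotes expectation, let $S$ be a random walk from $z$ with steps distributed as $\sigma(1-\eta)$, where $\eta$ is Poisson with mean one. It is centred and aperiodic, with unit variance. By \eqref{root}, the Poisson mass functions satisfy $\mathrm{Po}(i;\lambda/a)=b^{-1}q^{1-i}\mathrm{Po}(i;1)$. Hence, for $j_0\le i\le j\le n$ and $\Phi\ge0$,
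\begin{equation}\label{tilt}
\E[\Phi(V_i,\dots,V_j)\mid\G_i]=b^{i-j}\,\Q_{V_i}\big[\rho^{S_{j-i}-S_0}\Phi(S_0,\dots,S_{j-i})\big].
\end{equation}
The count at index $j_0$ is Poisson with mean bounded in $n$ and $x\in I$. So $\nu(z)=\rho^{-z}\sup_{n,x}\P(V^n_{j_0}(x)=z)$ decays faster than exponentially in $|z|$. With $\Q^*=\sum_z\nu(z)\Q_z$ we get
\begin{equation}\label{tilt2}
\E\,\Phi(V_{j_0},\dots,V_j)\le c\,b^{-j}\,\Q^*\big[\rho^{S_{j-j_0}}\Phi(S_0,\dots,S_{j-j_0})\big].
\end{equation}

For $n=\infty$ we also allow a real index $s$ in place of $j$. Lemma \ref{lem:Z} shows that the almost sure limits
\begin{equation}\label{Z}
Z(I)=\lim_{s\to\infty}\int_IV_s^\infty(x)\,b^s\rho^{-V^\infty_s(x)}\,\dd x
\end{equation}
define a random Radon measure $Z$ on $(0,\infty)$. It governs the places where a $k$th overlapping interval appears. To state this, put
\begin{equation}\label{param}
\ell=\lfloor\tfrac32\log_\rho k\rfloor,\qquad n=k-1+\sigma\ell,\qquad\eps=\eps_n,\qquad
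\kappa_k=k^{-3/2}q^{-k}\eps^{-\gamma}=\frac{\ee^\gamma\rho^\ell}{q\,k^{3/2}}.
\end{equation}
The sequence $\kappa_k$ is bounded away from $0$ and $\infty$. Let $\Xi_k$ be the set of points where $K^\eps$ jumps from $k-1$ to $k$. Write $I_x=(0,x]$ if $\sigma=+$, and $I_x=(x,\infty)$ if $\sigma=-$.

\begin{theorem}\label{thm:cover}
There is $C=C(\lambda,\sigma)\in(0,\infty)$ with the following property. Let $I$ be a nondegenerate compact subinterval of $(0,\infty)$, or $I=I_x$ with $x>0$. Then $0<Z(I)<\infty$ almost surely, and for every bounded measurable function $F$ of $\Pi$,
\begin{equation}\label{void}
\E\big[F\,\ind\{\Xi_k\cap I=\emptyset\}\big]-\E\big[F\,\ee^{-C\kappa_kZ(I)}\big]\to0,\qquad k\to\infty.
\end{equation}
If $\sigma=-$, then $\Xi_k$ is almost surely bounded for all large $k$.
\end{theorem}

\begin{proof}
Take $I$ compact and $k$ large. For positive integers $A,B$, let $E(x)$ be the event
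\[
V_j(x)\ge-A\quad(j_0\le j\le n),\qquad V_j(x)\ge\ell-B\quad(n/2<j\le n),\qquad V_n(x)=\ell.
\]
Define $E^+(x)$ by lowering both barriers by one and allowing $|V_n(x)-\ell|\le1$. One extra interval changes each $V_j$ by at most one. So if $E(x)$ holds after an interval is added, then $E^+(x)$ held before. We use this with Mecke's formula, which expresses the mean of a sum over atoms as an integral over an added atom.

Call $x\in\Xi_k\cap I$ \emph{regular} if the left limits $V_j(x-)$ satisfy the conditions of $E(x)$. Every $x\in\Xi_k$ has $V_n(x-)=\ell$. In the notation of Lemma \ref{lem:barrier} we have $\ell\le L_n$, and that lemma gives
\begin{equation}\label{irreg}
\P(\text{some point of }\Xi_k\cap I\text{ is not regular})\le c\,(\rho^{-A}+\rho^{-B/7}).
\end{equation}
In Steps 1--3, $c$ may also depend on $A$ and $B$.

\smallskip\noindent\emph{Step 1: pairs of regular points.}
Let $\chi_j$ be the indicator of the conditions in $E^+(x)$ with index at most $j$. By \eqref{tilt}, Lemma \ref{lem:ballot}(i) and $\rho^\ell\le cn^{3/2}$,
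\begin{equation}\label{one}
\eps^{-1}\P(E^+(x)\mid\G_j)\le c\,b^j\chi_j\times
\begin{cases}
(V_j+A+2)\rho^{-V_j},& j\le3n/4,\\
(V_j-\ell+B+2)\rho^{\ell-V_j}(1+n-j)^{-3/2},& j>3n/4.
\end{cases}
\end{equation}
In particular $\P(E^+(x)\mid\G_r)\le cb^r\eps$ for $r\ge j_0$, and $\P(E^+(x))\le c\eps$. Similarly, \eqref{tilt2} and Lemma \ref{lem:ballot}(i) give
\begin{align*}
\P(\chi_j=1,V_j=w)&\le c\,b^{-j}\rho^w(w+A+2)(1+j)^{-3/2},&&w\ge-A-1,\\
\P(\chi_j=1,V_j=\ell+w)&\le c\,b^{-j}\rho^w(w+B+2),&&w\ge-B-1,\quad j>3n/4.
\end{align*}
The second line uses that the last quarter of $[j_0,j]$ lies beyond $n/2$. Squaring \eqref{one} and summing over $w$, we obtain
\begin{equation}\label{two}
\eps^{-2}\,\E\big[\P(E^+(x)\mid\G_j)^2\big]\le c\,b^j\psi_j,\qquad\psi_j=(1+\min\{j,n-j\})^{-3/2}.
\end{equation}

If $|x-x'|>b^{-j}$, no interval shorter than $y_j$ contains both points. Then $E^+(x)$ and $E^+(x')$ are independent given $\G_j$, and Cauchy--Schwarz gives $\P(E^+(x)\cap E^+(x'))\le c\eps^2b^j\psi_j$. Intervals longer than $\eps$ start at rate $\lambda/\eps$. By Mecke's formula for two atoms, for $j_0\le j\le n$,
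\begin{equation}\label{pairs}
\E\,\#\{\text{pairs of regular points at distance in }(b^{-j},b^{1-j}]\}\le c\,\psi_j.
\end{equation}
The same argument with $j=j_0$ bounds by $c$ the mean number of pairs at distance above $b^{-j_0}$. Pairs at distance at most $b^{-n}$ have mean number at most $c\eps^{-2}b^{-n}\sup_x\P(E^+(x))\le c$. So the number of regular points has a bounded second moment.

\smallskip\noindent\emph{Step 2: the conditional mean.}
Fix $R\ge0$. Let $D(x)$ be the event that $K^\eps$ makes no jump from the value $K^\eps(x)$ to $K^\eps(x)+1$ in $[x-R\eps,x)$. With $U$ from Lemma \ref{lem:ballot}(ii), put
\begin{equation}\label{zeta}
\zeta_r(x)=\ind\{V_j^\infty(x)\ge-A,\ j=j_0,\dots,r\}\;U(V_r^\infty(x)+A)\,b^r\rho^{-V_r^\infty(x)}.
\end{equation}
We claim that there is $C_{B,R}\in[0,\infty)$, independent of $A$, $I$, $r$ and $x$, such that for fixed $r\ge j_0$ and $x\in I$, almost surely,
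\begin{equation}\label{mean}
\frac{\lambda}{\eps\kappa_k}\P(E(x)\cap D(x)\mid\G_r)\to C_{B,R}\,\zeta_r(x).
\end{equation}
We also claim that $C_{B,0}>0$.

Almost surely, for large $k$, we have $V_j^n(x)=V_j^\infty(x)$ for $j\le r$, and no interval of length at least $y_r$ has an endpoint in $[x-R\eps,x+\eps]$. For fixed $m$, define $D_m(x)$ like $D(x)$, but counting in $K^\eps$ only the intervals shorter than $y_{n-m}$. The two events then agree unless an interval with length in $[y_{n-m},y_r)$ has an endpoint in $[x-R\eps,x+\eps]$. Such intervals have total intensity at most $2\lambda(R+1)b^{-m}$. By Mecke's formula and \eqref{one}, replacing $D$ by $D_m$ changes the left side of \eqref{mean} by at most $c(R+1)b^{r-m}$.

For $w\ge-B$ let
\[
\pi_m(w)=\P\big(D_m(x),\ V_{n-m}-V_n=w,\ V_j-V_n\ge-B\text{ for }n-m\le j\le n\big).
\]
This event is independent of $\G_{n-m}$. For large $k$ its probability depends on neither $k$ nor $x$, because the intensity of the intervals is invariant under translations and dilations. Also $\pi_m(w)$ decays faster than exponentially in $w$. On the event that $V_j\ge-A$ for $j_0\le j\le r$, formula \eqref{tilt} gives
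\[
\P(E(x)\cap D_m(x)\mid\G_r)=\sum_{w\ge-B}\pi_m(w)\,b^{r+m-n}\rho^{\ell+w-V_r}\,\Q_{V_r}(\Gamma_w).
\]
Here $\Gamma_w$ requires $S_i\ge-A$ for $i\le n/2-r$, then $S_i\ge\ell-B$ up to time $n-m-r$, and finally $S_{n-m-r}=\ell+w$. Lemma \ref{lem:ballot} and dominated convergence now give \eqref{mean} for $D_m$, with the constant
\[
C^{(m)}=\lambda q\,\ee^{1-\gamma}\,b^m\sum_{w\ge-B}\pi_m(w)\rho^w\widehat U(w+B).
\]
Since $\zeta_r(x)>0$ with positive probability, the error bound above makes $(C^{(m)})$ a Cauchy sequence. Its limit $C_{B,R}$ satisfies \eqref{mean}. If $R=0$, both $D$ and $D_0$ are sure events, so $C_{B,0}=C^{(0)}>0$. This proves the claims. The left side of \eqref{mean} is at most $cb^r$, so the convergence also holds in $L^1$ after integration over $I$.

\smallskip\noindent\emph{Step 3: Poisson approximation.}
Take $r$ and $R$ large. Call a regular point $x$ a \emph{leader} if $\Xi_k\cap[x-R\eps,x)=\emptyset$ and the interval starting at $x$ is shorter than $y_r$. Let $T$ be the number of leaders. The first point of $\Xi_k\cap I$, if regular, is a leader unless it lies within $R\eps$ of $\min I$ or its interval has length at least $y_r$. The mean number of regular points of these two kinds is $O(\eps)$. Hence the events $\{T=0\}$ and $\{\Xi_k\cap I=\emptyset\}$ differ with probability at most the bound in \eqref{irreg} plus $o(1)$. By Mecke's formula,
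\[
\E[T\mid\G_r]=\lambda(\eps^{-1}-y_r^{-1})\int_I\P(E(x)\cap D(x)\mid\G_r)\,\dd x.
\]

Cut $I$ into consecutive cells with lengths in $[b^{-r},2b^{-r}]$. Let $T_i$ count the leaders in cell $i$, and let $p_i=\P(T_i\ge1\mid\G_r)$. Given $\G_r$, the variable $T_i$ is independent of $(T_{i'}:|i'-i|>2)$ once $R\eps\le b^{-r}$, since they depend on disjoint sets of intervals. Theorem 1 of Arratia, Goldstein and Gordon (1989) then states that
\[
\big|\P(T=0\mid\G_r)-\ee^{-\sum_ip_i}\big|\le\sum_{|i-i'|\le2}p_ip_{i'}+\sum_{0<|i-i'|\le2}\P(T_iT_{i'}\ge1\mid\G_r).
\]
The first sum is at most
\[
5\sum_ip_i^2\le10\,b^{-r}(\lambda/\eps)^2\int_I\P(E(x)\mid\G_r)^2\,\dd x,
\]
whose mean is at most $cr^{-3/2}$ by \eqref{two}. Next, $0\le\E[T\mid\G_r]-\sum_ip_i\le\sum_i\E[T_i(T_i-1)\mid\G_r]$. Both this error and the second sum are bounded by the conditional mean number of ordered pairs of leaders within distance $6b^{-r}$. Leaders are more than $R\eps$ apart. By \eqref{pairs}, the mean number of such pairs is therefore at most $c(r^{-1/2}+(\log R)^{-1/2})$. Together with Step 2 this gives
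\[
\limsup_k\E\Big|\P(T=0\mid\G_r)-\exp\Big(-C_{B,R}\,\kappa_k\int_I\zeta_r\Big)\Big|\le c\big(r^{-1/2}+(\log R)^{-1/2}\big).
\]

By Lemma \ref{lem:Z}, $\int_I\zeta_r\to Z(I)$ as $r\to\infty$, outside the event bounded in Lemma \ref{lem:barrier}(i) with $n=\infty$. Let $|F|\le1$ be measurable with respect to some $\G^\infty_{r_0}$. Letting $r\to\infty$, and showing the dependence of the constants, we find
\[
\limsup_k\Big|\E\big[F\big(\ind\{\Xi_k\cap I=\emptyset\}-\ee^{-C_{B,R}\kappa_kZ(I)}\big)\big]\Big|\le c_I(\rho^{-A}+\rho^{-B/7})+\frac{c_{I,A,B}}{\sqrt{\log R}}.
\]
By approximation in $L^1$ this holds for every $|F|\le1$. Let $C_B\in[0,\infty]$ be a limit point of $C_{B,R}$ as $R\to\infty$, and let $C$ be a limit point of $C_B$ as $B\to\infty$. Neither depends on $I$ or $F$. Send first $R$, and then $A$ and $B$, to infinity along the chosen sequences. As $\kappa_k$ stays in a compact subset of $(0,\infty)$, we obtain \eqref{void} with $C\in[0,\infty]$ and the convention $\infty\cdot0=0$.

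\smallskip\noindent\emph{Step 4: nondegeneracy and the intervals $I_x$.}
The mean number of regular points is bounded away from zero, by Step 2 with $R=0$. Its second moment is bounded, by Step 1. So $\liminf_k\P(\Xi_k\cap I\ne\emptyset)>0$. By \eqref{void}, $C>0$ and $\P(Z(I)>0)>0$. Lemma \ref{lem:Z} then gives $Z(I)>0$ almost surely.

Let $i$ be an integer with $\sigma i<0$ and $n+i\ge1$. After dilation by $b^{-i}$, a point of $\Xi_k$ in $(b^i,b^{i+1}]$ yields some $x\in[1,b]$ with $V^{n+i}_{n+i}(x)=\ell-|i|$. Since $\ell\le L_n$ and $n/(n+i)\le1+|i|$,
\[
L_{n+i}-(\ell-|i|)\ge|i|-\tfrac32\log_\rho(1+|i|)-1.
\]
By Lemma \ref{lem:barrier}(ii) on $[1,b]$, such a point exists with probability at most $c\rho^{-|i|/8}$, uniformly in large $k$. For $\sigma=-$, Borel--Cantelli shows that $\Xi_k$ is bounded. For $\sigma=+$, the remaining region $(0,b^{1-n}]$ contains a Poisson number, with mean $\lambda\ee b$, of upward jumps of $K^\eps$. It therefore meets $\Xi_k$ with probability $o(1)$. In both cases
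\[
\delta(x):=\limsup_k\P(\Xi_k\cap I_x\ne\emptyset)\to0\qquad\text{as }I_x\downarrow\emptyset.
\]
For compact $I\subset I_x$, \eqref{void} gives $1-\E\exp(-C\underline\kappa Z(I))\le\delta(x)$, where $\underline\kappa=\inf_k\kappa_k$. This rules out $C=\infty$. By monotone convergence the inequality also holds for $I_x$, so $Z(I_x)\to0$ in probability as $I_x\downarrow\emptyset$. Hence every $Z(I_x)$ is finite, and \eqref{void} extends to $I_x$ by approximation with compact intervals.
\end{proof}

\section{Critical birth-and-death P\'olya urns}\label{sec:urn}

The urn counts time in steps, and the number of steps depends on the intervals that define $Z$. The excursions allow us to realise the two on one probability space for all $\eps$.

For $t\ge0$, let $N^\eps_f(t)$ be the number of excursions of $f$ above level $t$ that exceed $t+\eps$, and set it to zero for $t<0$. Attach to the atom $(u,f)$ a block of size $N_f^\eps(x-u)$ at time $x$. It is nonempty exactly when $u\le x<v-\eps$, so there are $K^\eps(x)$ nonempty blocks. Let $N^\eps(x)$ be their total size, and let $J^\eps(x)$ be the number of changes up to time $x$.

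Let $Y(x)$ be the sum over atoms of the occupation density of $f$ at level $x-u$. By Pitman and Yor (1982), $Y$ is a squared Bessel process of dimension $2\lambda$ started at zero. Its integral $H(x)=\int_0^xY$ is an increasing bijection of $[0,\infty)$. Put
\begin{equation}\label{Zstar}
\xi_t=H^{-1}(t),\qquad Z_*=Z(I_{\xi_1}).
\end{equation}
By Theorem \ref{thm:cover}, $0<Z_*<\infty$ almost surely.

\begin{proposition}\label{embed}
For each $\eps>0$, the successive states of these blocks form a B\&D-PU with $\beta=1/2$. For each $x$, as $\eps\to0$, we have $2\eps N^\eps(x)\to Y(x)$ and $\eps^2J^\eps(x)\to H(x)$ in $L^1$.
\end{proposition}

\begin{proof}
Neveu and Pitman (1989) proved that, under $\mathbf n(\,\cdot\mid|f|>\eps)$, the process $N^\eps_f$ is a birth-and-death process started at $1$, which moves from $i$ to each of $i\pm1$ at rate $i/\eps$. Atoms with $|f|>\eps$ arrive at rate $\lambda/\eps$. The three moves in \eqref{urn} thus have rates $\lambda/\eps$, $im_i/\eps$ and $im_i/\eps$. This proves the first assertion.

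By L\'evy's downcrossing theorem, for each $t>0$ and almost every $f$, $2\eps N^\eps_f(t)$ converges to the occupation density at $t$. Fatou's lemma gives $\liminf2\eps N^\eps(x)\ge Y(x)$. Since $\E[2\eps N^\eps(x)]=2\lambda x=\E Y(x)$, convergence in $L^1$ follows. Finally, $\eps^2J^\eps(x)-\int_0^x(\lambda\eps+2\eps N^\eps)$ is a martingale with variance $\eps^4\E J^\eps(x)=O(\eps^2)$, and the integral tends to $H(x)$ in $L^1$.
\end{proof}

\begin{theorem}\label{main}
Let $\beta=1/2$, with $\lambda>0$ if $\sigma=+$ and $\lambda>1$ if $\sigma=-$. Let $C$ be as in Theorem \ref{thm:cover} and $Z_*$ as in \eqref{Zstar}. Then $\tau_k^\sigma$ is almost surely finite and \eqref{limit} holds. Moreover, with $\mu_h$ as in \eqref{centre} and $C'=(2/a)^{3/2}C$, uniformly in $k\in\mathbb Z$ as $h\to\infty$,
\begin{equation}\label{gumbel}
\E\exp\big(-C'Z_*\,q^{\mu_h-k}\big)+o(1)=
\begin{cases}
\P(\max_{j\le h}K(j)<k),&\sigma=+,\\
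\P(\min_{j\ge h}K(j)\ge k),&\sigma=-.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
For each large $k$, realise the urn through Proposition \ref{embed}, with $\eps$ as in \eqref{param}. The process $K^\eps$ is almost surely unbounded, as its Poisson mean diverges. So $\tau_k^+$ is the step at the first point of $\Xi_k$. For $\sigma=-$ the set $\Xi_k$ is bounded, and $\tau_k^-$ is the step at its last point. This proves finiteness for large $k$, and hence for all $k$. If $x_h$ is the time of the $h$th step, the event in \eqref{gumbel} is in both cases $\{\Xi_k\cap I_{x_h}=\emptyset\}$.

Let $h,k\to\infty$ in such a way that
\begin{equation}\label{regime}
h^{\gamma/2}k^{-3/2}q^{-k}=\kappa_k(h\eps^2)^{\gamma/2}\to z\in(0,\infty).
\end{equation}
Every subsequence has a further one along which $\kappa_k\to\kappa$ and $h\eps^2\to t$, with $\kappa t^{\gamma/2}=z$. Along it, $x_h\to\xi_t$ in probability by Proposition \ref{embed}.

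The measure $Z$ has at most countably many atoms, so $\P(Z(\{\xi_t\})>0)=0$ for almost every $t$. By dilation this holds for every $t$. For bounded $F\ge0$, $\delta>0$ and $i\ge2$, apply \eqref{void} to $F\,\ind\{i\delta\le\xi_t<(i+1)\delta\}$ and to each of $I_{(i-1)\delta}$ and $I_{(i+2)\delta}$. On the indicated event, up to probability $o(1)$, the set $I_{x_h}$ lies between these two sets. Summing over $i$ and letting $\delta\to0$ gives
\begin{equation}\label{stable}
\E\big[F\,\ind\{\Xi_k\cap I_{x_h}=\emptyset\}\big]\to\E\big[F\,\ee^{-C\kappa Z(I_{\xi_t})}\big].
\end{equation}

Dilation by $\sqrt t$ turns $H$ into $tH(\cdot/\sqrt t)$. By Lemma \ref{lem:Z}, $Z(I_{\xi_t})$ therefore has the law of $t^{\gamma/2}Z_*$. For $F=1$ the limit in \eqref{stable} is $\E\ee^{-CzZ_*}$, whatever the subsequence.

Now take $h=\lfloor s\,k^{3/\gamma}\ee^{2k/a}\rfloor$ with $s>0$, so that $z=s^{\gamma/2}$. The event is $\{\tau_k^+>h\}$ when $\gamma>0$, and $\{\tau_k^-\le h\}$ when $\gamma<0$. This proves \eqref{limit}. If instead $k-\mu_h$ stays bounded, the left side of \eqref{regime} is asymptotic to $(2/a)^{3/2}q^{\mu_h-k}$. So \eqref{gumbel} holds uniformly on such ranges of $k$. Both sides are monotone in $k$, and $\E\ee^{-CzZ_*}$ runs from $1$ to $0$ as $z$ increases. Uniformity over all $k$ follows.
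\end{proof}

The first order consequence, an analogue for the urn of the covering results of Fan (2002) and Barral and Fan (2005), replaces the Korwar--Hollander law.

\begin{theorem}\label{as}
Let $\beta=1/2$. Almost surely, the set of limit points of $K(h)/\log h$ is $[a_-/2,a_+/2]$ if $\lambda>1$, and $[0,a_+/2]$ if $\lambda\le1$. In the latter case the urn empties infinitely often, so $\tau_k^-=\infty$ for all $k\ge1$.
\end{theorem}

\begin{proof}
Use the embedding with $\eps=\eps_0$. By dilation, $K^\eps(b^n\,\cdot)$ has the law of $n-\sigma V_n^n$. Lemma \ref{lem:barrier}(i) with $I=[1,b]$ and $A=\lfloor\sqrt n\rfloor$, together with Borel--Cantelli, gives
\[
\limsup_{x\to\infty}\ \sigma\big(K^\eps(x)/\log x-a\big)\le0\quad\text{almost surely}.
\]

We next check that $\log J^\eps(x)/\log x\to2$ almost surely. The counting process $J^\eps$ is asymptotic to its compensator $\eps^{-1}\int_0^x(\lambda+2N^\eps)$, whose mean is $O(x^2)$. Fix $\delta\in(0,1)$. The generating function $\E s^{N^\eps(x)}=(1+(1-s)x/\eps)^{-\lambda}$ gives $\P(N^\eps(x)\le x^{1-\delta})\le cx^{-\delta\lambda}$. By Markov's inequality, $N^\eps$ exceeds $x^{1-\delta}$ on at least half of $[x,2x]$, except with probability $O(x^{-\delta\lambda})$. Also, the compensator exceeds $x^{2+\delta}$ with probability $O(x^{-\delta})$. Borel--Cantelli along $x=2^i$ proves the claim.

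Thus $\limsup_h\sigma(K(h)/\log h-a/2)\le0$. By \eqref{limit}, $k^{-1}\log\tau_k^\sigma\to2/a$ almost surely along a subsequence. As $K(\tau_k^\sigma)=k$, the value $a/2$ is a limit point.

The chain $N(h)$ moves up and down from $i$ with odds $(\lambda+i):i$. It is recurrent when $\sum_j\prod_{i=1}^ji/(\lambda+i)=\infty$, that is, when $\lambda\le1$. In that case $0$ is a limit point. Finally, the increments of $K(h)/\log h$ tend to zero, so the limit points form an interval.
\end{proof}

\section{Connection with the two neighbouring regimes}\label{sec:window}

The factor $F$ in Theorem \ref{thm:cover} lets us move $\beta$ to either side of $1/2$ by a change of measure. Put $G=Y(\xi_1)/2-\lambda\xi_1$. The continuous martingale $Y(x)/2-\lambda x$ has quadratic variation $H(x)$, so $G$ is standard normal by the Dambis--Dubins--Schwarz theorem.

\begin{theorem}\label{window}
Let $\lambda>0$ and $\sigma=+$, and suppose that $(2\beta_h-1)\sqrt h\to\alpha\in\mathbb R$. For the B\&D-PU with parameter $\beta_h$, started empty, uniformly in $k\in\mathbb Z$ as $h\to\infty$,
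\[
\P\Big(\max_{j\le h}K(j)<k\Big)=\E\Big[\ee^{\alpha G-\alpha^2/2}\exp\big(-C'Z_*\,q^{\mu_h-k}\big)\Big]+o(1).
\]
\end{theorem}

\begin{proof}
As in Theorem \ref{main}, it is enough to work under \eqref{regime}, with $\kappa_k\to\kappa$ and $h\eps^2\to t$. Put $\delta=2\beta_h-1$. In Proposition \ref{embed}, multiply the rates of additions by $1+\delta$ and those of removals by $1-\delta$. The jump chain becomes the B\&D-PU with parameter $\beta_h$, and the total rate changes by $\delta\lambda/\eps$ in every state. Up to the $h$th step, the density of the new law with respect to the critical one is therefore
\[
\Lambda_h=(1+\delta)^{(h+N^\eps(x_h))/2}\,(1-\delta)^{(h-N^\eps(x_h))/2}\,\ee^{-\delta\lambda x_h/\eps}.
\]

The martingales $\eps N^\eps(x)-\lambda x$ have jumps of size $\eps$. Their predictable quadratic variations $\int_0^x(\lambda\eps+2\eps N^\eps)$ converge to the continuous process $H$. They are therefore tight, with continuous limits (Jacod and Shiryaev, 2003, Theorem VI.4.13). So $2\eps N^\eps\to Y$ locally uniformly in probability. Since $x_h\to\xi_t$ and $\delta/\eps\to\alpha/\sqrt t$,
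\[
\Lambda_h\to\ee^{\alpha G_t-\alpha^2/2}\quad\text{in probability},\qquad G_t=\frac{Y(\xi_t)/2-\lambda\xi_t}{\sqrt t}.
\]
Both sides have mean one, so the convergence holds in $L^1$. Now \eqref{stable} extends to integrable $F$ by truncation. The probability in the statement thus tends to $\E[\ee^{\alpha G_t-\alpha^2/2}\ee^{-C\kappa Z(I_{\xi_t})}]$. By dilation, $(G_t,Z(I_{\xi_t}))$ has the law of $(G,t^{\gamma/2}Z_*)$, which gives the result.
\end{proof}

\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{theorem}{0}
\setcounter{equation}{0}

\begin{lemma}\label{lem:ballot}
Let $z,w\ge0$ and $y$ be integers.

\emph{(i)} For all $m\ge0$,
\[
\Q_z\big(S_i\ge0\text{ for }i\le\tfrac m4,\ S_i\ge y\text{ for }\tfrac{3m}4\le i\le m,\ S_m=y+w\big)\le c\,\frac{(1+z)(1+w)}{(1+m)^{3/2}}.
\]

\emph{(ii)} There are positive functions $U,\widehat U$ on $\mathbb Z_+$, with $U(z)/z\to1$ as $z\to\infty$, such that the following holds. If $z,w$ are fixed, $m\to\infty$, $m'/m\to1/2$ and $y=o(\sqrt m)$, then
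\[
m^{3/2}\,\Q_z\big(S_i\ge0\text{ for }i\le m',\ S_i\ge y\text{ for }m'<i\le m,\ S_m=y+w\big)\to U(z)\widehat U(w).
\]
\end{lemma}

\begin{proof}
We use the standard bound $\Q_z(\min_{i\le m}S_i\ge0)\le c(1+z)(1+m)^{-1/2}$ (Kozlov, 1976), which also holds for $-S$. Apply it to the first $\lfloor m/4\rfloor$ steps, and to the last $\lfloor m/4\rfloor$ steps read backwards. Given these steps, the sum of the others must take one prescribed value. By the local limit theorem this has probability at most $c(1+m)^{-1/2}$, which proves (i).

Let $g(t)=t\ee^{-t^2/2}\ind\{t\ge0\}$. Proposition 4.1 of Caravenna and Chaumont (2013) gives, for fixed $z$ and uniformly in $t\in\mathbb Z$,
\[
\Q_z\Big(\min_{i\le m}S_i\ge0,\ S_m=t\Big)=m^{-1}\big(U_0(z)g(t/\sqrt m)+o(1)\big).
\]
Here $U_0$ is a positive multiple of the renewal function of the strict descending ladder heights. These have finite mean, so $U_0$ is asymptotically linear. The same holds for $-S$, with a function $\widehat U_0$.

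Apply the formula for $-S$ to the last $m-m'-1$ steps read backwards, and average over step $m'+1$. Since $g$ is uniformly continuous and $y=o(\sqrt m)$, the conditions after time $m'$ have probability
\[
\tfrac2m\big(\widehat U_0(w)g(t/\sqrt{m/2})+o(1)\big)
\]
given $S_{m'}=t$, uniformly in $t$. The conditions up to time $m'$ have probability $O(m^{-1/2})$, so the error term contributes $o(m^{-3/2})$. Applying the formula for $S$ to the first $m'$ steps and summing over $t$ gives the limit $2^{3/2}U_0(z)\widehat U_0(w)\int g^2$. Rescaling the two factors gives (ii).
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $I\subset(0,\infty)$ be a compact interval, let $A,B\ge0$ be integers, and put $L_n=\lfloor\frac32\log_\rho n\rfloor+1$. With $c$ independent of $n$, $A$ and $B$:

\emph{(i)} for $j_0\le n\le\infty$,
\[
\P\big(V^n_j(x)<-A\text{ for some }x\in I\text{ and some integer }j\in[j_0,n]\big)\le c\rho^{-A};
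\]

\emph{(ii)} for $4j_0<n<\infty$,
\[
\P\Big(V_n^n(x)\le L_n\text{ and }\min_{n/2<j\le n}V_j^n(x)\le L_n-B\text{ for some }x\in I\Big)\le c\rho^{-B/7}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal B$ be a set of paths indexed by $j_0,\dots,j$, and let $\mathcal B^+$ consist of the paths within uniform distance one of $\mathcal B$. The map $x\mapsto(V_i(x))_{j_0\le i\le j}$ is a right-continuous step function. It jumps only at the points $u$ and $v-\eps_n$ of intervals of length at least $y_j$. Those with such a point in $I$ have total intensity at most $cb^j$. If the map meets $\mathcal B$, it does so at $\min I$ or at a jump. Mecke's formula and \eqref{tilt2} therefore give
\begin{equation}\label{union}
\P\big((V_i(x))_{j_0\le i\le j}\in\mathcal B\text{ for some }x\in I\big)\le c\,\Q^*\big[\rho^{S_{j-j_0}};\ (S_0,\dots,S_{j-j_0})\in\mathcal B^+\big].
\end{equation}

For (i), apply \eqref{union} to the paths which first go below $-A$ at index $j$, and sum over $j$. The result is at most
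\[
c\rho^{-A}\sum_{m\ge0}\Q^*\big(S_i\ge-A-1\text{ for }i<m,\ S_m\le-A\big).
\]
The sum counts the visits to $(-\infty,-A]$ up to the first passage below $-A-1$. From any such visit, that passage occurs within two steps with probability bounded away from zero. So the sum is bounded.

For (ii), write $L=L_n$. It suffices to bound by $c\rho^{-d/7}$, for each integer $d\ge0$, the probability that some $x\in I$ has $V_n(x)\le L$ and $\min_{n/2<j\le n}V_j(x)=L-d$. By (i), at a cost of $c\rho^{-d/2}$ we may also require $V_i(x)\ge-\lfloor d/2\rfloor$ for $j_0\le i\le n$. The event is then empty unless $d\le2L$, and in that case $\rho^{d/3}\le\rho n$. Put $t=\rho^{d/3}/(4\rho)$, so that $t\le n/4$. We sum over the index $j>n/2$ at which the minimum is attained.

If $n-j\le t$, apply \eqref{union} to the path up to $j$. The last quarter of $[j_0,j]$ lies beyond $n/2$. Lemma \ref{lem:ballot}(i) gives the bound $c\rho^{L-d}(1+d)n^{-3/2}\le c(1+d)\rho^{-d}$. These indices contribute at most $c(1+d)\rho^{-2d/3}$ in all.

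If $n-j>t$, apply \eqref{union} to the whole path, and use the Markov property at $j$. By Lemma \ref{lem:ballot}(i), the part up to $j$ has $\Q^*$-measure at most $c(1+d)n^{-3/2}$ when $j\ge3n/4$. For $j<3n/4$ we use only the barrier at $-\lfloor d/2\rfloor-1$, which costs a further factor $c(1+L)$. The part after $j$ starts within two units of the barrier $L-d-1$, stays above it, and ends at $L+1-w$ for some $w\ge0$. It has probability at most $c(1+d)(1+n-j)^{-3/2}$, and carries the weight $\rho^{L+1-w}\le cn^{3/2}\rho^{-w}$. Summing over $w$ and $j$ gives at most
\[
c(1+d)^2\big(t^{-1/2}+(1+L)n^{-1/2}\big)\le c(1+d)^2\big(\rho^{-d/6}+\rho^{-3d/20}\big),
\]
where we used $(1+L)n^{-1/2}\le cn^{-9/20}$. Every contribution is thus at most $c\rho^{-d/7}$.
\end{proof}

\begin{lemma}\label{lem:Z}
The limits \eqref{Z} exist almost surely and define a random Radon measure on $(0,\infty)$ without fixed atoms. Dilating $\Pi$ by $t$ turns $Z$ into $t^\gamma Z(\cdot/t)$. For each compact interval $I$, the probability $\P(Z(I)>0)$ is $0$ or $1$. With $\zeta_r$ as in \eqref{zeta}, $\int_I\zeta_r\to Z(I)$ almost surely on the event that $V_j^\infty(x)\ge-A$ for all $x\in I$ and all integers $j\ge j_0$.
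\end{lemma}

\begin{proof}
Here $V=V^\infty$. Let $Z_s(I)$ be the integral in \eqref{Z}, and put $W_s(I)=\int_Ib^s\rho^{-V_s(x)}\dd x$. For real $s\ge j_0$, the count in \eqref{V} grows as a Poisson process of rate $\lambda/a$. By \eqref{root}, $b^s\rho^{-V_s(x)}$ is the exponential martingale which changes this rate to one. Under the changed rate $V_s(x)$ has no drift, so $V_s(x)b^s\rho^{-V_s(x)}$ is also a $(\G_s^\infty)$-martingale.

Let $\Omega_A$ be the event that $V_s(x)\ge-A$ for all $x\in I$ and all real $s\ge j_0$. Since $V_s\ge\min(V_{\lfloor s\rfloor},V_{\lceil s\rceil})-1$, Lemma \ref{lem:barrier}(i) gives $\P(\Omega_A)\to1$ as $A\to\infty$. By \eqref{tilt2},
\[
\E[W_j(I);\Omega_A]\le c\,\Q^*\Big(\min_{i\le j-j_0}S_i\ge-A\Big)\to0,\qquad j\to\infty.
\]
So the nonnegative martingale $W_s(I)$ tends to zero almost surely.

For each $x$, stop the martingale $\ind\{V_{j_0}\ge-A\}(V_s+A+1)b^s\rho^{-V_s}$ when $V_s$ first goes below $-A$. It remains nonnegative, because $V$ has jumps of size one. Its integral over an interval $I'\subset I$ is a nonnegative martingale with mean at most $c_A|I'|$. On $\Omega_A$ this integral equals $Z_s(I')+(A+1)W_s(I')$. Hence $Z_s(I')$ has a finite nonnegative limit almost surely, and $\E[Z(I');\Omega_A]\le c_A|I'|$. The limits are additive, so those for rational endpoints define a Radon measure by right-continuous regularisation. The last bound shows that this measure has no fixed atoms, and that it agrees almost surely with the limit on each fixed interval.

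After dilation by $t=b^i$, with $i$ real, $V_s(tx)$ becomes $V_{s+i}(x)-\sigma i$. So $Z_s(tI)$ becomes $q^i(Z_{s+i}(I)-\sigma iW_{s+i}(I))$. This tends to $q^iZ(I)=t^\gamma Z(I)$.

Now delete all intervals longer than a given length. On $I$ and for large $s$, this replaces $V_s$ by some $\widetilde V_s$ with $|\widetilde V_s-V_s|\le M$, where $M<\infty$ is random. Since $V$ is bounded below and $W_s(I)\to0$, all limit points of $\int_I\widetilde V_sb^s\rho^{-\widetilde V_s}$ lie between $\rho^{-M}Z(I)$ and $\rho^MZ(I)$. Thus $\{Z(I)>0\}$ is a tail event up to a null set, and Kolmogorov's zero--one law applies.

The last assertion follows from $W_r(I)\to0$ and the bound $|U(w+A)-w|\le\delta w+c_{\delta,A}$, valid for every $\delta>0$ and all integers $w\ge-A$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
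\small
\item A\"id\'ekon, E. (2013). Convergence in law of the minimum of a branching random walk. \emph{Ann. Probab.} 41, 1362--1426.
\item Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17, 9--25.
\item Barral, J. and Fan, A.-H. (2005). Covering numbers of different points in Dvoretzky covering. \emph{Bull. Sci. Math.} 129, 275--317.
\item Barral, J. and Mandelbrot, B. B. (2002). Multifractal products of cylindrical pulses. \emph{Probab. Theory Related Fields} 124, 409--430.
\item Biggins, J. D. and Kyprianou, A. E. (2004). Measure change in multitype branching. \emph{Adv. Appl. Probab.} 36, 544--581.
\item Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via P\'olya urn schemes. \emph{Ann. Statist.} 1, 353--355.
\item Bramson, M. (1978). Maximal displacement of branching Brownian motion. \emph{Comm. Pure Appl. Math.} 31, 531--581.
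\item Caravenna, F. and Chaumont, L. (2013). An invariance principle for random walk bridges conditioned to stay positive. \emph{Electron. J. Probab.} 18. arXiv:1204.6148.
\item De Blasi, P., Ruggiero, M. and Walker, S. G. (2015). Birth-and-death P\'olya urns and stationary random partitions. arXiv:1509.07601.
\item Ding, J., Roy, R. and Zeitouni, O. (2017). Convergence of the centered maximum of log-correlated Gaussian fields. \emph{Ann. Probab.} 45, 3886--3928.
\item Duplantier, B., Rhodes, R., Sheffield, S. and Vargas, V. (2014). Critical Gaussian multiplicative chaos: convergence of the derivative martingale. \emph{Ann. Probab.} 42, 1769--1808.
\item Fan, A.-H. (2002). How many intervals cover a point in Dvoretzky covering? \emph{Israel J. Math.} 131, 157--184.
\item Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.
\item Korwar, R. M. and Hollander, M. (1973). Contributions to the theory of Dirichlet processes. \emph{Ann. Probab.} 1, 705--711.
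\item Kozlov, M. V. (1976). On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. \emph{Theory Probab. Appl.} 21, 791--804.
\item Lalley, S. P. and Sellke, T. (1987). A conditional limit theorem for the frontier of a branching Brownian motion. \emph{Ann. Probab.} 15, 1052--1061.
\item Mandelbrot, B. B. (1972). Renewal sets and random cutouts. \emph{Z. Wahrsch. Verw. Gebiete} 22, 145--157.
\item Neveu, J. and Pitman, J. (1989). The branching process in a Brownian excursion. \emph{S\'eminaire de Probabilit\'es XXIII}, Lecture Notes in Math. 1372, 248--257.
\item Paquette, E. and Zeitouni, O. (2025). The extremal landscape for the C$\beta$E ensemble. \emph{Forum Math. Sigma} 13.
\item Pitman, J. and Yor, M. (1982). A decomposition of Bessel bridges. \emph{Z. Wahrsch. Verw. Gebiete} 59, 425--457.
\item Popov, S. (2024). On transience of $M/G/\infty$ queues. arXiv:2406.03517.
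\item Tavar\'e, S. (1989). The genealogy of the birth, death, and immigration process. In \emph{Mathematical Evolutionary Theory} (M. W. Feldman, ed.), 41--56. Princeton University Press.
\end{list}

\end{document}
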